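# EXACT LIMITS OF THE DELTA METHOD FOR VON MISES FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

*AMS 2020 Subject Classifications:* Primary 60F17, 62G20; Secondary 46G05, 60B12.

*Key Words and Phrases:* compact differentiability, coupling, delta method, Donsker class, entropy, modulus of continuity, von Mises functional

## ABSTRACT

Sheehy and Wellner (1988) prove limit theorems for a function $\nu$ of an empirical measure by differentiating $\nu$ in the supremum norm over a Donsker class, which may be chosen to suit $\nu$. We determine how far this freedom goes for the functionals $\nu(P)=\int h\,dP^r$ on $[0,1]^d$, $r\ge2$.

Let $\omega$ be a subadditive modulus of continuity, and put $u_m=m^{-1/2}\omega(2^{-m})$. Every kernel $h$ with modulus $\omega$ admits a Donsker class for which $\nu$ is compactly differentiable at the uniform law if and only if $\sum_{m=k}^{2^k}u_m\to0$. If the class must satisfy Pollard's entropy condition with a square integrable envelope, or if the differentiability must be Hellinger-continuous, the exact condition becomes $\sum u_m<\infty$. Outside a meagre set of continuous kernels on the unit square, no Donsker class works at the uniform law.

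## Outline

0. Introduction
1. The reach of the delta method
   - a. Definitions
   - b. Exact conditions
   - c. Pooling dependent samples
2. Examples
3. Proofs for section 1

## 0. Introduction.

The delta method of Reeds (1976) and Gill (1989) reduces a limit theorem for $\nu(\mathbb P_n)$ to weak convergence of the empirical process and compact differentiability of $\nu$. Sheehy and Wellner (1988), hereafter SW, developed it for the norm $\|\cdot\|_{\mathbf F}$ of an arbitrary Donsker class $\mathbf F$. Enlarging $\mathbf F$ helps differentiation and hinders convergence. SW suggest that a good choice of norm often gives nearly optimal theorems, though they do not expect this in every case. Their approach raises two questions.

**I. (Existence).** When is there any Donsker class for which $\nu$ is differentiable?

**II. (The cost of uniformity).** SW obtain their uniform theorems from an entropy condition on $\mathbf F$, and Hellinger regularity from a continuous form of differentiability. Do these hypotheses exclude further functionals?

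We answer both for the von Mises functionals $\int h\,dP^r$ on a cube, at the uniform law, in terms of the modulus of continuity $\omega$ of the kernel. Put $u_m=m^{-1/2}\omega(2^{-m})$.

**A.** A suitable Donsker class exists for every kernel with modulus $\omega$ if and only if
$$W(k)\equiv\sum_{m=k}^{2^k}u_m\to0\qquad\text{as }k\to\infty. \tag{1}$$

**B.** With either additional hypothesis in question II, the exact condition is
$$\sum_{m=1}^\infty u_m<\infty. \tag{2}$$

Condition (2) is Dudley's entropy condition, familiar from the central limit theorem of Jain and Marcus (1975). Its sufficiency here is routine. Condition (1) is strictly weaker. Our contributions are its sufficiency and the three necessity statements.

The failures belong to the method. For every continuous kernel the estimator is asymptotically linear uniformly in $P$, and the bootstrap is almost surely consistent (remark 1). But differentiability also controls $\nu$ at the pooled empirical measure of two *arbitrarily dependent* iid samples. We construct pairs of samples for which that control fails.

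Dudley (1990, 1992) studied Fréchet differentiability in norms of Donsker classes. The closest negative results known to us are those of Dudley (1994), who showed that in a range of cases no norm improves on the order of the remainder given by $p$-variation norms for the inverse and composition operators. Those operators are differentiable, whereas here differentiability itself fails. Beutner and Zähle (2012) give sufficient conditions for quasi-Hadamard differentiability of von Mises functionals in weighted supremum norms. We know of no earlier necessary and sufficient condition like A or B.

The theorems are stated in section 1, illustrated in section 2, and proved in section 3.

## 1. The reach of the delta method

### Definitions

Let $X_1,\dots,X_n$ be iid $P_0$ on $(A,\mathcal A)$, with empirical measure $\mathbb P_n$ and empirical process $\mathbb X_n=\sqrt n(\mathbb P_n-P_0)$. Write $H$ for Hellinger distance and $\|\cdot\|_Q$ for the $L_2(Q)$ norm.

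Our classes $\mathbf F$ of measurable functions are pointwise bounded and bounded in $L_1(P_0)$. For a Donsker class, centering arranges this. The convex set of laws
$$\mathbf P(\mathbf F)=\{P:\ \sup_{f\in\mathbf F}P|f|<\infty\}$$
then contains $P_0$ and all empirical measures. Let $C(\mathbf F,P_0)$ consist of the bounded functions on $\mathbf F$ that are uniformly continuous for the standard deviation pseudometric. The class is *$P_0$-Donsker* if $\mathbb X_n$ converges weakly in $L_\infty(\mathbf F)$ to a tight limit in $C(\mathbf F,P_0)$. *Uniform Donsker* means uniformly over all laws, as in Giné and Zinn (1991).

**Definition 1.1.** A real function $\nu$ is *$\mathbf F$-differentiable at $P_0$* if there is a continuous linear $\dot\nu$ on $C(\mathbf F,P_0)$ such that, with $P_n\equiv P_0$,
$$\sqrt n\{\nu(Q_n)-\nu(P_n)\}\to\dot\nu(D) \tag{3}$$
whenever $Q_n\in\mathbf P(\mathbf F)$ and $\sqrt n(Q_n-P_n)\to D\in C(\mathbf F,P_0)$ in $\|\cdot\|_{\mathbf F}$. It is *$H$-continuously $\mathbf F$-differentiable* if this holds for all $P_n\in\mathbf P(\mathbf F)$ with $H(P_n,P_0)\to0$.

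This is SW's definition 3.1 with step sizes $n^{-1/2}$ only, the weaker of the two forms they consider. The proofs of our positive results allow arbitrary step sizes.

**Definition 1.2.** A class $\mathbf F$ with finite measurable envelope $F$ is *sparse* if it is permissible (Pollard, 1984) and $\int_0^1\psi(x)\,dx<\infty$, where
$$\psi(x)=\sup_Q\{1+\log N(x\|F\|_Q,\mathbf F,L_2(Q))\}^{1/2}.$$
Here $N$ is the covering number with centers in $\mathbf F$, and $Q$ ranges over laws with $0<QF^2<\infty$.

By SW's proposition 5.2, this is the entropy hypothesis of their theorem 1.2. A sparse class with $P_0F^2<\infty$ is $P_0$-Donsker (Pollard, 1982).

### Exact conditions

Fix $d\ge1$ and $r\ge2$. Let $A=[0,1]^d$, with uniform law $\lambda$. A *modulus* is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $\mathbf K(\omega)$ be the set of symmetric kernels on $A^r$ satisfying $|h(x)-h(y)|\le\omega(|x-y|)$, where $|\cdot|$ is the maximum norm. Put $\nu_h(P)=\int h\,dP^r$.

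**Theorem 1.1.** (Arbitrary Donsker classes). For a modulus $\omega$ the following are equivalent:

(i) Condition (1) holds.

(ii) For each $h\in\mathbf K(\omega)$ and each law $P_0$ there is a countable, uniformly bounded, uniform Donsker class $\mathbf F$ such that $\nu_h$ is Fréchet differentiable at $P_0$ for $\|\cdot\|_{\mathbf F}$.

(iii) For each $h\in\mathbf K(\omega)$ there is a $\lambda$-Donsker class $\mathbf F$ such that $\nu_h$ is $\mathbf F$-differentiable at $\lambda$.

**Theorem 1.2.** (Sparse classes and continuous differentiability). For a modulus $\omega$ the following are equivalent:

(i) Condition (2) holds.

(ii) For each $h\in\mathbf K(\omega)$ there is a sparse class $\mathbf F$ with constant envelope such that $\nu_h$ is $H$-continuously $\mathbf F$-differentiable at every law.

(iii) For each $h\in\mathbf K(\omega)$ there is a sparse class $\mathbf F$ with $\lambda F^2<\infty$ such that $\nu_h$ is $\mathbf F$-differentiable at $\lambda$.

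(iv) For each $h\in\mathbf K(\omega)$ there is a $\lambda$-Donsker class $\mathbf F$ such that $\nu_h$ is $H$-continuously $\mathbf F$-differentiable at $\lambda$.

### Pooling dependent samples

In the next two results $(A,\mathcal A,P_0)$ is arbitrary. A *coupling* is a joint law for $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$ with both marginals $P_0^n$. The two empirical measures are denoted by $\mathbb P_n$ and $\mathbb P_n'$.

**Proposition 1.1.** Suppose that $\mathbf F$ is $P_0$-Donsker and $\nu$ is $\mathbf F$-differentiable at $P_0$. Then, under any sequence of couplings,
$$\Delta_n\equiv\sqrt n\Big\{\nu\Big(\frac{\mathbb P_n+\mathbb P_n'}2\Big)-\frac{\nu(\mathbb P_n)+\nu(\mathbb P_n')}2\Big\}\to0$$
in outer probability.

The class $\mathbf F$ does not appear in this conclusion, so one sequence of couplings can rule out all classes at once.

For a bounded, measurable, symmetric kernel of order two, put $B(\mu,\mu')=\iint h\,d\mu\,d\mu'$ and
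$$T_n(h)=\sup_{\text{couplings}}\sqrt n\,E|B(\mathbb P_n-P_0,\mathbb P_n'-P_0)|,\qquad
\kappa(h)=\sup_nE^*\sup_x|B(\delta_x-P_0,\mathbb X_n)|.$$
Define $t_0=1$ and $t_{i+1}=2^{t_i}$.

**Theorem 1.3.** (Necessary conditions). Suppose that $h$ is such a kernel, $\mathbf F$ is $P_0$-Donsker, and $\nu_h$ is $\mathbf F$-differentiable at $P_0$. Then:

(i) $T_n(h)\to0$.

(ii) If $\mathbf F$ is sparse with $P_0F^2<\infty$, then $\sum_iT_{t_i}(h)<\infty$.

(iii) If the differentiability is $H$-continuous, then $\kappa(h)<\infty$.

**Theorem 1.4.** (Lower bound). Let $d=1$, $r=2$ and $P_0=\lambda$. For every modulus $\omega$ there is an $h\in\mathbf K(\omega)$ such that, for all large $n$,
$$T_n(h)\ \ge\ \frac1{144}\sum_{128\log_2n\,\le\, m\,\le\, n}u_m. \tag{4}$$
If (2) fails, the same kernel has $\kappa(h)=\infty$.

**Corollary 1.1.** Give the symmetric continuous kernels on $[0,1]^2$ the supremum norm. Those $h$ for which $\nu_h$ is $\mathbf F$-differentiable at $\lambda$ for some $\lambda$-Donsker class $\mathbf F$ form a meagre set.

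### Remarks and discussion

1. Put $f_P=r\int h(z,\cdot)\,dP^{r-1}(z)$. Hoeffding's (1948) decomposition gives
$$\sup_PE_P|\nu_h(\mathbb P_n)-\nu_h(P)-(\mathbb P_n-P)f_P|\le C_r\|h\|_\infty/n.$$
For continuous $h$ on a cube, $f_{P_n}\to f_{P_0}$ uniformly whenever $P_n\to P_0$ weakly. Lindeberg's theorem then yields Hellinger regularity and almost sure consistency of the bootstrap; compare Bickel and Freedman (1981). Thus our counterexamples enjoy the conclusions of SW's theorems 3.1–3.5.

2. The limits in (1) have a simple meaning. At sample size $n$, oscillations of $h$ at scale $2^{-m}$ are effectively finite dimensional when $m\ll\log n$. Every scale from about $m=\log n$ to $m=n$ can be exploited by a single coupling, and the gains add.

3. Remark 8 in section 1 of SW conjectures that bounded uniform Donsker classes are sparse. This is known to be false; see Giné and Zinn (1991). The difference matters for the delta method: if (1) holds and (2) fails, the kernel of theorem 1.4 can be treated at $\lambda$ by a uniform Donsker class, but by no sparse class with square integrable envelope.

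4. Theorems 1.1 and 1.2 characterize moduli. We do not know whether $T_n(h)\to0$ is sufficient for an individual kernel.

## 2. Examples

**Example 1.** (An explicit kernel). Let $P_0$ be fair coin tossing on $A=\{0,1\}^\infty$. Split $x$ into consecutive blocks $x_j\in\{0,1\}^{2^j}$, $j\ge1$, and consider the continuous kernel
$$h(x,y)=\sum_{j\ge1}2^{-j/2}(-1)^{x_j\cdot y_j}.$$
Take $n=2^{j-1}$. The $j$th blocks of $X_1,\dots,X_n$ are linearly independent modulo 2 with probability at least $1-2^{-n}$. In that case let the $j$th blocks of the $Y$'s be a uniformly chosen ordered basis of their orthogonal complement. Otherwise copy the blocks of the $X$'s. Choose all other blocks independently.

Complementation permutes the $n$-dimensional subspaces, so the $Y$'s are iid $P_0$. The other blocks contribute zero to $EB(\mathbb P_n-P_0,\mathbb P_n'-P_0)$. Hence
$$T_n(h)\ge2^{-1/2}(1-2^{1-n}-2^{-2n}).$$
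By theorem 1.3(i), no $P_0$-Donsker class makes $\nu_h$ differentiable at $P_0$. Adding $g(x)+g(y)$ to $h$ leaves $T_n$ unchanged, so the obstruction does not depend on the influence function.

**Example 2.** (Logarithmic moduli). Let $\omega(\delta)=(\log1/\delta)^{-\alpha}$ near zero. Then (2) holds for $\alpha>1/2$, and (1) fails for $0<\alpha\le1/2$.

**Example 3.** (Separating the conditions). Let $q(m)$ count the iterated logarithms $\log m,\log\log m,\dots$ that are at least 1, and let $\Lambda(m)$ be their product. For $\beta\ge0$ and large $m$, set
$$\omega(2^{-m})=\frac1{\sqrt m\,\Lambda(m)\,q(m)^\beta}.$$
Interpolate linearly, and take $\omega$ constant for larger arguments. Then $\omega(\delta)/\delta$ is nonincreasing, so $\omega$ is a modulus.

The integral of $1/(x\Lambda(x))$ over each range $\{q(x)=q\}$, $q\ge1$, is 1. A window $[k,2^k]$ meets at most two such ranges, and two windows cover the integers in any one range. Thus (2) holds exactly when $\beta>1$, while (1) holds exactly when $\beta>0$.

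## 3. Proofs for section 1

The letter $C$ denotes constants that may depend on $h,\omega,d,r$ and, in theorem 1.3, on $\mathbf F$ and $P_0$. We use symmetrization, contraction, Gaussian concentration, and the inequalities of Dudley and Sudakov in their standard forms; see Ledoux and Talagrand (1991). We also need two published results.

**(F1)** (van der Vaart and Wellner, 1996, lemma 2.3.9). For a Donsker class, $\sup_n\Pr^*(\|\mathbb X_n\|_{\mathbf F}>x)=o(x^{-2})$ as $x\to\infty$. In particular, the measurable covers $\|\mathbb X_n\|^*_{\mathbf F}$ are uniformly integrable.

**(F2)** (Giné and Zinn, 1991). Let $Z_P$ be the centered Gaussian process with covariance $P(fg)$. A countable, uniformly bounded class is uniform Donsker if
$$\sup_PE\|Z_P\|_{\mathbf F}<\infty,\qquad\lim_{\delta\to0}\sup_PE\sup_{f,g\in\mathbf F,\ \|f-g\|_P\le\delta}|Z_P(f-g)|=0.$$

### The necessary conditions

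**Lemma 3.1.** Suppose that $\nu$ is $\mathbf F$-differentiable at $P_0$. Then:

(i) Relation (3), with $P_n\equiv P_0$, also holds along subsequences.

(ii) If $\nu$ is bounded, then $|\nu(Q)-\nu(P)|\le C\|Q-P\|_{\mathbf F}$ for $P=P_0$ and all $Q\in\mathbf P(\mathbf F)$.

(iii) If $\nu$ is bounded and the differentiability is $H$-continuous, this bound holds for all $P\in\mathbf P(\mathbf F)$ in some Hellinger ball about $P_0$.

**Proof.** Suppose that $\sqrt{n_k}(Q_k-P_0)\to D$. For $n_k\le n<n_{k+1}$ use the law $P_0+\sqrt{n_k/n}\,(Q_k-P_0)$ in (3). This proves (i).

If (ii) or (iii) fails, there are $P_k,Q_k$ with
$$s_k\equiv|\nu(Q_k)-\nu(P_k)|>k\|Q_k-P_k\|_{\mathbf F},$$
where $P_k=P_0$ or $H(P_k,P_0)\le1/k$ respectively. The $s_k$ are bounded, so $n_k=\lceil k/s_k^2\rceil\to\infty$. Moreover $\sqrt{n_k}\|Q_k-P_k\|_{\mathbf F}\to0$, while $\sqrt{n_k}s_k\to\infty$. Pass to strictly increasing $n_k$, and take both laws equal to $P_0$ at all other indices. This contradicts (3) with $D=0$. □

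**Proof of proposition 1.1.** Fix $\varepsilon>0$ and a compact set $K\subset C(\mathbf F,P_0)$ that has probability at least $1-\varepsilon$ under the limit law.

There is a $\delta>0$ such that, for large $n$, $|\Delta_n|\le\varepsilon$ whenever both empirical processes lie in the open $\delta$-neighborhood of $K$. Otherwise there would be realizations along a subsequence with $|\Delta_n|>\varepsilon$ and with the processes converging to some $D,D'\in K$. But then lemma 3.1(i) gives
$$\Delta_n\to\dot\nu\big((D+D')/2\big)-\big(\dot\nu(D)+\dot\nu(D')\big)/2=0.$$
The portmanteau theorem, applied to each marginal, now yields $\limsup\Pr^*(|\Delta_n|>\varepsilon)\le2\varepsilon$. □

**Proof of theorem 1.3.** Write $\nu=\nu_h$, $\xi=\mathbb P_n-P_0$ and $\xi'=\mathbb P_n'-P_0$.

*Part (i).* We have
$$n^{-1/2}\Delta_n=\tfrac12B(\xi,\xi')-\tfrac14B(\xi,\xi)-\tfrac14B(\xi',\xi').$$
The last two terms are degenerate V-statistics with bounded kernels, so their $L_1$ norms are $O(1/n)$. By lemma 3.1(ii) and (F1), $\Delta_n$ is uniformly integrable. Hence $E|\Delta_n|\to0$ under every sequence of couplings, by proposition 1.1. This proves (i).

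*Part (iii).* Fix $\theta\in(0,1/2]$ so small that lemma 3.1(iii) applies to $P=(1-\theta)P_0+\theta\delta_x$ for every $x$. Both $P+\xi/2$ and $P_0+\xi/2$ are laws, and
$$\theta B(\delta_x-P_0,\xi)=\{\nu(P+\xi/2)-\nu(P)\}-\{\nu(P_0+\xi/2)-\nu(P_0)\}.$$
Thus $\sup_x|B(\delta_x-P_0,\mathbb X_n)|\le C\|\mathbb X_n\|_{\mathbf F}$, and (F1) applies.

*Part (ii).* We remove from $\xi$ and $\xi'$ the part seen by a finite net of $\mathbf F$. This barely changes $B(\xi,\xi')$, and what remains is controlled by a short piece of the entropy integral.

We may assume $F\ge1$. Take $n=t_i$ and $\varepsilon=1/t_{i-3}$, with $i$ large. Since $\psi$ is nonincreasing and integrable, $\psi(\varepsilon)\le C/\varepsilon$. Choose an $\varepsilon\|F\|_{P_0}$-net $\{f_l\}\subset\mathbf F$ in $L_2(P_0)$ with at most $\exp(C/\varepsilon^2)$ elements.

Partition each set $\{2^k\le F<2^{k+1}\}$, $1\le2^k<n$, according to the values of all the integers $\lfloor f_l/(\varepsilon2^k)\rfloor$. Add the cell $\{F\ge n\}$. The number of cells is at most
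$$1+(\log_2n)(4/\varepsilon+2)^{\exp(C/\varepsilon^2)}\le n^{1/8},$$
because $\log_2\log_2n=2^{1/\varepsilon}$.

Let $G_1,\dots,G_q$ be the cells of probability at least $n^{-3/4}$, and let $G$ be their union. For large $n$ the cell $\{F\ge n\}$ is not among them. We have $P_0(G^c)\le n^{-5/8}$, and Chebyshev's inequality gives $F\le Cn^{3/8}$ on $G$. Define
$$Sf=\sum_{p=1}^q1_{G_p}\{f-P_0(f\mid G_p)\}.$$
This is an orthogonal projection in $L_2(P_0)$, with $S1=0$ and $P_0Sf=0$. Also $|Sf_l|\le\varepsilon F$. Therefore

(a) $\quad|Sf|\le3F1_G\le Cn^{3/8}$ and $\|Sf\|_{P_0}\le C\varepsilon$ for $f\in\mathbf F$.

Fix any coupling. Define signed measures by $\mu(f)=\mathbb P_n(Sf)=\xi(Sf)$ and $\mu'(f)=\mathbb P_n'(Sf)$. They have mass zero and total variation at most 2. Moreover
$$\xi-\mu=1_{G^c}\,\xi+\sum_p\xi(G_p)P_0(\cdot\mid G_p),$$
and likewise for $\xi'-\mu'$. Put $h_p=\int h(x,\cdot)P_0(dx\mid G_p)$. By Cauchy–Schwarz,
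$$E|B(\xi-\mu,\xi')|\le CP_0(G^c)+\sum_pE|\xi(G_p)\,\xi'(h_p)|\le Cn^{-5/8}.$$
The same bound holds for $E|B(\mu,\xi'-\mu')|$, since $\mu(h_p)=\xi(Sh_p)$ and $|Sh_p|\le2\|h\|_\infty$. Thus

(b) $\quad E|B(\xi,\xi')-B(\mu,\mu')|\le Cn^{-5/8}$.

By Chernoff's bound, outside an event of probability $2q\exp(-n^{1/4}/3)$ both empirical measures give each $G_p$ mass at most $2P_0(G_p)$. Then $\mu,\mu'\ge-2P_0$, so all arguments in the identity
$$\tfrac18B(\mu,\mu')=\nu\big(P_0+\tfrac{\mu+\mu'}4\big)-\nu\big(P_0+\tfrac\mu4\big)-\nu\big(P_0+\tfrac{\mu'}4\big)+\nu(P_0)$$
belong to $\mathbf P(\mathbf F)$. Lemma 3.1(ii) and (b) give

(c) $\quad T_n(h)\le CE\|\mathbb X_n\|_{S\mathbf F}+Cn^{-1/8}$.

The class $S\mathbf F$ is permissible. To bound its entropy, let $Q$ have finite support and put $\bar Q=Q+\sum_pQ(G_p)P_0(\cdot\mid G_p)$. Then $\|Sg\|_Q\le2\|g\|_{\bar Q}$ and $\bar QF^2\le5QF^2$. Consequently
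$$1+\log N(5x\|F\|_Q,S\mathbf F,L_2(Q))\le\psi(x)^2.$$

Let $\mathbb X_n^0$ be the Rademacher-symmetrized process. Chaining first gives $E\|\mathbb X_n^0\|_{S\mathbf F}\le C$. Put $s=\sup_f\|Sf\|_{\mathbb P_n}$. By (a), symmetrization and contraction,
$$Es^2\le C\varepsilon^2+Cn^{3/8}n^{-1/2}E\|\mathbb X_n^0\|_{S\mathbf F}\le C\varepsilon^2.$$

Now put $b=\|F\|_{\mathbb P_n}$ and $\Psi(y)=\int_0^y\psi(x\vee n^{-1})\,dx$. Chain conditionally on the sample, stopping at radius $5b/n$. Since $\Psi$ is concave and increasing,
$$E\big(\|\mathbb X_n^0\|_{S\mathbf F}\mid X_1,\dots,X_n\big)\le Cb\{n^{-1/2}+\Psi(s/b)\}\le C\{bn^{-1/2}+(b+s/\varepsilon)\Psi(\varepsilon)\}.$$
Also $\Psi(\varepsilon)\le2\int_{1/(2n)}^\varepsilon\psi$. Taking expectations and using (c), we obtain
$$T_{t_i}(h)\le C\int_{1/t_{i+1}}^{1/t_{i-3}}\psi(x)\,dx+Ct_i^{-1/8}.$$
Almost every $x$ belongs to at most four of these intervals. Summation proves (ii). □

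### The construction

The next lemma supplies one scale of the kernel. Its proof adapts the second moment calculation for a planted submatrix (see Butucea and Ingster, 2013). The idea of transferring properties from a planted model to a uniform one appears in Achlioptas and Coja-Oghlan (2008).

**Lemma 3.2.** There is an absolute constant $n_0$ such that, for every sufficiently large $N=2^L$, some symmetric $N\times N$ matrix $\Gamma$ of signs has these properties:

(i) Every row sums to zero, and any two rows differ in at least $N/4$ places.

(ii) For each $n_0\le n\le N^{1/16}$ there is a coupling $(U,V)$ of two iid uniform samples of $n$ indices such that
$$E\,\Gamma(U_i,V_k)\ge\tfrac14\min(1,\sqrt{L/n})\qquad\text{for all }i,k.$$

**Proof.** Use the index set $I=\{\pm1,\dots,\pm N/2\}$. Choose independent fair signs $\Gamma(a,b)$ for $0<a\le b$, and extend them by
$$\Gamma(a,b)=\Gamma(b,a)=-\Gamma(-a,b).$$
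Call the resulting law $\gamma$. Row sums vanish. By Hoeffding's inequality and a union bound, (i) holds with probability tending to one.

Fix $n\le N^{1/16}$ and put $\rho=\frac12\min(1,\sqrt{L/n})$. Under $\pi_0$, let $\Gamma$ have law $\gamma$, and let $(U,V)$ be an independent, uniformly chosen $2n$-tuple with distinct absolute values. Define a law $\pi$ by
$$\frac{d\pi}{d\pi_0}=\prod_{i,k\le n}\{1+\rho\,\Gamma(U_i,V_k)\}.$$

Let $Z$ be the density of the $(\Gamma,U)$ marginal of $\pi$ with respect to that of $\pi_0$. To compute $E_{\pi_0}Z^2$, take two conditionally independent copies $V,V'$ given $U$, and average over $\Gamma$. Each absolute value common to $V$ and $V'$ contributes $(1\pm\rho^2)^n$, and the others contribute 1. Here $(1+\rho^2)^n\le e^{L/4}\le N^{1/2}$.

The number $J$ of common absolute values is hypergeometric. Its exponential moments are at most those of the corresponding binomial (Hoeffding, 1963, theorem 4). So
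$$E_{\pi_0}Z^2\le EN^{J/2}\le\Big(1+\frac{nN^{1/2}}{N/2-n}\Big)^n=1+O(N^{-3/8}).$$
Let $\upsilon$ be uniform on $I^n$. Repeated absolute values have $\upsilon$-probability $O(n^2/N)$. Hence

(a) $\quad d_{TV}(\pi_{\Gamma,U},\gamma\times\upsilon)=O(N^{-3/16})$.

It follows that both $d_{TV}(\pi_\Gamma,\gamma)$ and $E_\pi d_{TV}(\pi_{U\mid\Gamma},\upsilon)$ are $O(N^{-3/16})$. By symmetry the same is true for $V$. Markov's inequality shows that

(b) $\quad d_{TV}(\pi_{U\mid\Gamma},\upsilon)\vee d_{TV}(\pi_{V\mid\Gamma},\upsilon)\le N^{-1/16}$

except with $\pi$-probability $O(N^{-1/8})$.

Under $\pi$, given $(U,V)$, the $n^2$ entries $\Gamma(U_i,V_k)$ are independent with mean $\rho$. Their average $\bar\Gamma$ satisfies $E_\pi e^{-y(\bar\Gamma-\rho)}\le e^{y^2/(2n^2)}$ for all $y$. By Jensen's inequality, so does $E_\pi(\bar\Gamma\mid\Gamma)$. Therefore

(c) $\quad E_\pi(\bar\Gamma\mid\Gamma)\ge3\rho/4$

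except with $\pi$-probability at most $e^{-n^2\rho^2/32}\le e^{-n/128}$.

Choose $n_0$ with $\sum_{n\ge n_0}e^{-n/128}\le1/2$. By (a), the $\gamma$-probability that (b) or (c) fails for some $n_0\le n\le N^{1/16}$ is at most $1/2+O(N^{-1/16})$. Fix a matrix satisfying (i), and satisfying (b) and (c) for all these $n$.

Draw $(U,V)$ from $\pi(\cdot\mid\Gamma)$. By (b) we can make both marginals exactly $\upsilon$ while changing the pair with probability at most $2N^{-1/16}$. This lowers $E\bar\Gamma$ by at most $4N^{-1/16}$. Since $\rho\ge N^{-1/32}/2$, the loss is at most $\rho/4$ for large $N$. Finally, permute the coordinates of $U$ and of $V$ independently at random. Each $E\Gamma(U_i,V_k)$ then equals $E\bar\Gamma\ge\rho/2$. □

**Proof of theorem 1.4.** Put $N_j=2^{2^j}$. Choose $j_0\ge2$ so that lemma 3.2 provides a matrix $\Gamma_j$ of size $N_j$ for all $j\ge j_0$. Index it by $\{0,\dots,N_j-1\}$. For $x\in[0,1]$ let
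$$x[j]=\lfloor N_{j+1}x\rfloor\bmod N_j,\qquad\varphi_j(x)=\min\{1,\,8\operatorname{dist}(N_{j+1}x,\mathbb Z)\}.$$
Thus $x[j]$ is the block of binary digits in positions $2^j+1,\dots,2^{j+1}$. The cutoff $\varphi_j$ depends only on later digits, vanishes where $x[j]$ jumps, and equals 1 on a set of measure $3/4$. Define
$$h_j(x,y)=\Gamma_j(x[j],y[j])\varphi_j(x)\varphi_j(y),\qquad a_j=\omega(1/N_{j+2})-\omega(1/N_{j+3}),$$
and $h=\frac13\sum_{j\ge j_0}a_jh_j$. The zero row sums give $\int h(x,y)\,dy=0$ for every $x$.

*The modulus.* Each $h_j$ is bounded by 1 and is Lipschitz with constant $16N_{j+1}$. Consider two points at distance $\delta>0$. The terms with $1/N_{j+2}\le\delta$ change $3h$ by at most $2\omega(\delta)$ in total. For each other term, subadditivity gives $a_j\le2\omega(\delta)/(\delta N_{j+2})$, so it changes $3h$ by at most $32\omega(\delta)/N_{j+1}$. These last bounds sum to at most $\omega(\delta)$. Hence $h\in\mathbf K(\omega)$.

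*The coupling.* Let $j_1$ be the least $j$ with $2^j\ge16\log_2n$. Take $n\ge n_0$ so large that $j_1\ge j_0$. For each $j\ge j_1$, couple the $j$th blocks of the two samples by lemma 3.2(ii), independently for different $j$. Choose all earlier digits independently. Within each sample all digits are independent and fair, so each sample is iid $\lambda$.

For $j_0\le j<j_1$ we have $Eh_j(X_i,Y_k)=0$. For $j\ge j_1$, independence between blocks gives
$$Eh_j(X_i,Y_k)=E\Gamma_j(X_i[j],Y_k[j])\cdot E\varphi_j(X_i)\varphi_j(Y_k)\ge\tfrac18\min(1,\sqrt{2^j/n}),$$
because both cutoffs equal 1 with probability at least $1/2$. Consequently

(a) $\quad T_n(h)\ge\frac1{24}\sum_{j\ge j_1}a_j(2^j\wedge n)^{1/2}$.

For $m\ge2^{j_1+2}$, monotonicity gives $\omega(2^{-m})\le\sum_{j\ge j_1}a_j1\{m<2^{j+3}\}$. Since $\sum_{m\le y}m^{-1/2}\le2\sqrt y$,

(b) $\quad\sum_{2^{j_1+2}\le m\le n}u_m\le6\sum_{j\ge j_1}a_j(2^j\wedge n)^{1/2}$.

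As $2^{j_1+2}<128\log_2n$, (a) and (b) prove (4).

*The quantity $\kappa$.* If (2) fails, the calculation in (b), with $j_0$ for $j_1$ and $n=\infty$, shows that $\sum a_j2^{j/2}=\infty$.

Put $f_{j,a}(y)=\Gamma_j(a,y[j])\varphi_j(y)$. For fixed $j$ these functions have mean zero, and their squared $L_2(\lambda)$ distances are at least $3/4$ by lemma 3.2(i). Let $I_j=\{a:N_j/4\le a<3N_j/4\}$, and let $\mathbb X$ be the $\lambda$-Brownian bridge. Sudakov's inequality gives
$$E\max_{a\in I_j}\mathbb X(f_{j,a})\ge c2^{j/2}$$
with an absolute constant $c>0$.

Fix $J$. Consider the finite set of $x$ whose first $2^{j_0}$ digits vanish, with $x[j]\in I_j$ for $j_0\le j\le J$ and $x[j]=N_j/2$ for $j>J$. At these points all the cutoffs equal 1, so $3h(x,\cdot)=\sum_ja_jf_{j,x[j]}$. The blocks can be maximized separately, whence
$$E\max_x\mathbb X(h(x,\cdot))\ge\frac c3\sum_{j=j_0}^Ja_j2^{j/2}.$$
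By the finite-dimensional central limit theorem and Fatou's lemma, $\kappa(h)$ is at least this large. Let $J\to\infty$. □

### The exact conditions

**Proof of necessity in theorems 1.1 and 1.2.** Apply the kernel of theorem 1.4 to first coordinates, and average it over all pairs of the $r$ arguments. The result belongs to $\mathbf K(\omega)$ for the given $d$ and $r$. Its functional is the second order functional of the first coordinates. Sampling the other coordinates independently preserves the lower bounds of theorem 1.4, and theorem 1.3 applies.

Let $V(n)$ be the sum in (4). Since $u_m$ is nonincreasing, for large $k$,
$$W(k)\le V(2^k)+128ku_k\le V(2^k)+256V(k).$$
Thus $T_n(h)\to0$ implies (1). Likewise $\sum_iT_{t_i}(h)<\infty$ implies $\sum_iW(t_i)<\infty$, and hence (2). Finally, $\kappa(h)<\infty$ implies (2) by theorem 1.4. This proves (iii)⇒(i) in both theorems, and (iv)⇒(i) in theorem 1.2. □

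In each theorem, (ii) immediately implies the later statements. It remains to prove (i)⇒(ii).

Let $\mathbf D$ consist of the indicators of the cubes in all the nested dyadic partitions of $A$. These cubes form a Vapnik–Chervonenkis class, so $\mathbf D$ is sparse. For a bounded symmetric kernel $g$ we use the telescoping identity
$$\nu_g(Q)-\nu_g(P)=\sum_{l=0}^{r-1}\int(Q-P)(g(z,\cdot))\,d(Q^l\times P^{r-1-l})(z). \tag{5}$$

**Proof of sufficiency in theorem 1.1.** Monotonicity of $u_m$ and (1) give

(a) $\quad\sqrt k\,\omega(2^{-k})\le2W(\lceil k/2\rceil)\to0$.

Obtain $h^{(m)}$ from $h$ by moving each argument to the lower corner of its dyadic cube of side $2^{-m}$. Put $g_i=h^{(t_{i+1})}-h^{(t_i)}$, and let $\mathbf S_i=\{g_i(z,\cdot):z\in A^{r-1}\}$.

The class $\mathbf S_i$ is bounded by $\omega(2^{-t_i})$ and has at most $2^{d(r-1)t_{i+1}}$ members. For $t_i\le m\le t_{i+1}$ it has a supremum norm $\omega(2^{-m})$-net of size at most $2^{d(r-1)m}$. Dudley's bound and summation by parts give, uniformly in $P$,

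(b) $\quad E\|Z_P\|_{\mathbf S_i}\le Cv_i$, where $v_i\equiv\sqrt{t_i}\,\omega(2^{-t_i})+W(t_i)+1/t_i\to0$.

With $f_{P_0}$ as in remark 1, take
$$\mathbf F=\{f_{P_0}\}\cup\mathbf D\cup\bigcup_iv_i^{-1/2}\mathbf S_i.$$

*The class is uniform Donsker.* Members of $v_i^{-1/2}\mathbf S_i$ are bounded by $(v_i/t_i)^{1/2}$. By Gaussian concentration, $v_i^{-1/2}\|Z_P\|_{\mathbf S_i}$ has standard deviation at most $C(v_i/t_i)^{1/2}$. Together with (b), this yields
$$\sup_PE\sup_{i\ge I}v_i^{-1/2}\|Z_P\|_{\mathbf S_i}\le C\sup_{i\ge I}v_i^{1/2}+C\sum_{i\ge I}(v_i/t_i)^{1/2}\to0$$
as $I\to\infty$. For fixed $I$ the rest of $\mathbf F$ is sparse with constant envelope. This gives the first condition of (F2).

It also shows that, given $\varepsilon>0$, there is a $K$ with the following property. For every $P$, the class $\mathbf F$ can be split into at most $K$ pieces so that the largest oscillation of $Z_P$ on a piece has expectation at most $\varepsilon$. (Take the tail as one piece, and use a fine $L_2(P)$-net and Dudley's bound for the rest.) For each two pieces, select one pair of their members within distance $\delta$, if there is one. Then
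$$E\sup_{\|f-g\|_P\le\delta}|Z_P(f-g)|\le2\varepsilon+K^2\delta.$$
So (F2) applies.

*The remainder is small.* Put $s=\|Q-P_0\|_{\mathbf F}$. If $s=0$ then $Q=P_0$, so suppose $s>0$. Let
$$R(g)=\nu_g(Q)-\nu_g(P_0)-r\int(Q-P_0)(g(z,\cdot))\,dP_0^{r-1}(z).$$
For small $s$ choose $i$ with $t_{i+1}^{4d}\le1/s<t_{i+2}^{4d}$. Then $i\to\infty$ as $s\to0$. Decompose
$$h=h^{(t_i)}+(g_i+g_{i+1}+g_{i+2})+(h-h^{(t_{i+3})}).$$

On the dyadic partition of level $t_i$, the measure $Q-P_0$ has total variation at most $2^{dt_i}s\le s^{3/4}$. Each term in the expansion of $R(h^{(t_i)})$ contains at least two factors $Q-P_0$. Hence $|R(h^{(t_i)})|\le Cs^{3/2}$.

By (5), $|R(g_l)|\le2r\,v_l^{1/2}s=o(s)$ for $l=i,i+1,i+2$.

Finally, by (a) and $t_{i+2}>s^{-1/(4d)}$,
$$|R(h-h^{(t_{i+3})})|\le C\omega(2^{-t_{i+3}})\le Ct_{i+3}^{-1/2}=C2^{-t_{i+2}/2}=o(s).$$
Thus $R(h)=o(s)$, and $\nu_h$ has Fréchet derivative $D\mapsto D(f_{P_0})$. □

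**Proof of sufficiency in theorem 1.2.** Take $\mathbf F=\mathbf D\cup\{h(z,\cdot):z\in A^{r-1}\}$, a permissible class with constant envelope. The sections of $h$ have supremum norm $\omega(2^{-m})$-nets of size at most $2^{d(r-1)m}$. Summation by parts bounds their entropy integral by $C(1+\sum u_m)$. So $\mathbf F$ is sparse.

Suppose that $H(P_n,P_0)\to0$, or merely that $\|P_n-P_0\|_{\mathbf F}\to0$, and that $D_n=\sqrt n(Q_n-P_n)\to D\in C(\mathbf F,P_0)$. Since $\mathbf D\subset\mathbf F$, both $P_n$ and $Q_n$ converge weakly to $P_0$. The functions $z\mapsto D_n(h(z,\cdot))$ converge uniformly to the continuous function $z\mapsto D(h(z,\cdot))$. Hence (5) gives (3), with
$$\dot\nu(D)=r\int D(h(z,\cdot))\,dP_0^{r-1}(z).\qquad\square$$

**Proof of corollary 1.1.** Each $T_n$ is a seminorm with $T_n(h)\le4\sqrt n\|h\|_\infty$. Theorem 1.4, applied to example 2 with $\alpha=1/4$, gives a continuous kernel with $\sup_nT_n(h)=\infty$. By the Banach–Steinhaus theorem, $\{h:\sup_nT_n(h)<\infty\}$ is meagre. Now apply theorem 1.3(i). □
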